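\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\newtheorem{theorem}{Theorem}

\title{A short classification of the equilibria of\\ one-third street, three player Kuhn poker}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-third street Kuhn poker is a three player game, with four cards and a pot of $P$ units, in which only the last player may bet. Billingham reduced it to seven betting and calling frequencies by fixing the obvious plays, and found the equilibria of the reduced game by a case analysis of the best response conditions. We give a short proof of this classification for every $P>0$, and correct its statement in three boundary cases. The main step is one chain of inequalities. At an equilibrium with $P\ge2$, the gains from bluffing with a jack and with a queen satisfy $0\le B_J\le B_Q\le0$, and the frequencies can then be read off in turn. We also show, in a few lines, that Billingham's simplified game with $P>5$ has one, two or three equilibria according as $P$ is less than, equal to or greater than $P^*=(5+\sqrt{73})/2$.
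\end{abstract}

\section{Introduction}

Small poker games have served as worked examples in game theory since the two player model of Kuhn \cite{Kuhn} and the three player model of Nash and Shapley \cite{NS}. With three players, different equilibria can have different payoffs, so it matters to know all of them. This is hard even with four cards. Three player Kuhn poker was proposed as a test problem in \cite{RS}, and a family of its equilibria was found in \cite{SGS}. Later work on it and its variants has relied on computer algebra \cite{B2}, numerical continuation \cite{B3} and quadratic programming \cite{G}.

Billingham \cite{B1} solved the one-third street game, in which the first two players may not bet. His proof \cite[Appendix A]{B1} divides each of seven best response conditions into three alternatives, and discards four of these by separate chains of implications. It then treats three cases, with subcases, according as the first player never, sometimes or always calls with a queen. The result is checked by computer algebra over all $3^7$ combinations. We know of no other proof.

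In this paper we replace that case analysis by the chain $0\le B_J\le B_Q\le0$, where $B_J$ and $B_Q$ are the gains from the two possible bluffs. Its ingredients are due to Billingham. The formulae for the gains, the comparison of the two bluffs, the argument for the lower bound and, in one case, the calling thresholds for the kings are all in \cite[Appendix A]{B1}. The remark that a player who always bluffs is always called by a king is used within individual cases there, and also in \cite[Section 3]{B2}. Our contribution is to apply that remark to the queen at the outset, where it needs no assumption about the other frequencies. This closes the chain and yields three equations from which the rest follows directly. No result of \cite{B1} is assumed, and no computer is used.

Section~\ref{sec_full} states the classification, which is proved in Appendix~\ref{ap_full}. Section~\ref{sec_skp} does the same for the simplified game of \cite{B1}, with the proof in Appendix~\ref{ap_skp}. The equilibrium payoffs are derived in Appendix~\ref{ap_E}. We do not consider the models of repeated play in \cite{B1}.

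\section{One-third street, three player Kuhn poker}\label{sec_full}

Three of the cards A $>$ K $>$ Q $>$ J are dealt uniformly at random, one to each player, and the pot holds $P>0$ units. Only Player 3 may bet. If she checks, the highest card takes the pot. If she bets one unit, Player 1 and then Player 2 each call or fold, and the highest card not folded takes the pot and the bets. A call by Player 2 after a call by Player 1 is an \emph{overcall}. As in \cite{B1}, the following plays are fixed, and we regard them as part of the rules.
\begin{enumerate}
\item The holder of A always bets, calls or overcalls.
\item J never calls or overcalls, and Q never overcalls.
\item Player 3 checks with K.
\end{enumerate}
Seven frequencies in $[0,1]$ remain, each with a subscript naming the card held.
\begin{itemize}
\item Player 3 bluffs with frequencies $b_J$ and $b_Q$.
\item Player 1 calls with frequencies $c_Q$ and $c_K$.
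\item Player 2 calls after a fold with frequencies $d_Q$ and $d_K$, and overcalls with frequency $o_K$.
\end{itemize}
An \emph{equilibrium} is a Nash equilibrium of the game in these frequencies. We write
\[
b=b_J+b_Q,\qquad \sigma=\frac{2P-4}{P+1},\qquad \tau=\sigma-1=\frac{P-5}{P+1},
\]
and let $P^*=\frac12(5+\sqrt{73})\approx6.77$ be the positive root of $P^2-5P-12$.

\begin{theorem}\label{thm_full}
For every $P>0$, the equilibria of the seven-frequency game are exactly the following. In each line, those of $c_Q,c_K,d_Q,d_K,o_K$ that are not mentioned are zero.
\begin{align}
&P\le2: && b=0,\quad o_K\text{ arbitrary};\label{s0}\\
&P=2: && 0<b\le\tfrac23;\label{s1}\\
&2<P<5: && b=\tfrac{2}{P+1},\quad d_K=\sigma;\label{s2}\\
&P=5: && \tfrac13\le b\le\tfrac25,\quad b_J\le\tfrac13,\quad d_K=1;\label{s3}\\
&P>5: && b=\tfrac2P,\quad b_J\le\tfrac{P+7}{6(P+1)},\quad c_K=\tau,\quad d_K=1;\label{sA}\\
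&P\ge P^*: && b_J=\tfrac2P,\quad b_Q=0,\quad 0<c_Q\le\tfrac{2}{P+4},\quad c_K=\tau,\quad d_K=1.\label{sB}
\end{align}
\end{theorem}

The bound on $b_J$ in (\ref{sA}) can be rewritten as
\[
b_Q\ge\frac{12+5P-P^2}{6P(P+1)},
\]
so it is no restriction when $P\ge P^*$. In that range, (\ref{sA}) and (\ref{sB}) are Solutions A and B of \cite{B1}, with the common point $c_Q=0$ listed only once. The list printed in \cite[equations (1)--(6)]{B1} needs three corrections, which Theorem~\ref{thm_full} includes.
\begin{itemize}
\item At $P=5$ it omits the condition $b_J\le\frac13$. For example, $b_J=\frac25$, $b_Q=0$ does not give an equilibrium, since Player 2 then profits by calling with Q (in (\ref{DQ}) below, $D_Q=\frac25$).
\item For $5<P<P^*$ it has a strict bound on $b_Q$, but equality is allowed.
\item At $P=2$ it has $o_K=0$, but $o_K$ is arbitrary when $b=0$.
\end{itemize}

The \emph{ex-showdown expectation} $E_i$ is Player $i$'s expected payoff minus what she would receive if Player 3 always checked. At equilibrium these vanish for $P<2$, and for $P\ge2$ they are
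\begin{equation}
E_1=-\frac{(P-2)b}{24},\qquad E_3=\frac{2\sigma+c_Q+c_Kd_Q}{24},\qquad E_2=-E_1-E_3.\label{E}
\end{equation}
The term $c_Kd_Q$ is zero here, but is needed in the next section. Player 3 can therefore move profit between her opponents at $P=5$ by varying $b$, and Player 1 can do so for $P\ge P^*$ by varying $c_Q$, as observed in \cite{B1}. The amount moved in the second case is $c_Q/24$, which appears as $c_Q$ in \cite[equation (11)]{B1}.

\section{The simplified game (SKP)}\label{sec_skp}

Simplified Kuhn poker has $P>5$ and the further rules $b_Q=c_Q=o_K=0$ and $d_K=1$. Each player is left with one frequency.

\begin{theorem}\label{thm_skp}
For $P>5$, the equilibria $(b_J,c_K,d_Q)$ of SKP are exactly
\begin{align}
&\left(\tfrac{2}{P+1},\ 0,\ \tau\right) &&\text{for all $P>5$} &&\text{(Solution 1)},\\
&\left(\tfrac2P,\ \tau,\ 0\right) &&\text{for $P\ge P^*$} &&\text{(Solution 2)},\\
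&\left(\tfrac2P,\ \tfrac{2}{P+2},\ \tfrac{P^2-5P-12}{P(P+1)}\right) &&\text{for $P\ge P^*$} &&\text{(Solution 3)}.
\end{align}
There is one equilibrium if $P<P^*$, there are two if $P=P^*$, and there are three if $P>P^*$.
\end{theorem}

These are the solutions of \cite[equations (12)--(14)]{B1}, where two of them are credited to R.~Farbridge. At $P=P^*$, Solutions 2 and 3 coincide but differ from Solution 1, so the count there is two, not one as in the abstract of \cite{B1}. The expectations are again given by (\ref{E}).

\section{Conclusions}

The classification in Theorem~\ref{thm_full} rests on a comparison of the two bluffs. A bluffer who holds Q cannot be called by Q, so Q is always at least as good a bluff as J. For $P\ge2$, bluffing with Q cannot gain at equilibrium and bluffing with J cannot lose. Hence a queen can call only in deals where the other defender's king would have called anyway. SKP forbids the bluff with Q and so loses this constraint. That is why Player 2 can call with Q in Solutions 1 and 3.

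\appendix

\section{Kuhn poker: Proof of Theorem~\ref{thm_full}}\label{ap_full}

Each player acts at most once in a deal, so $24E_i$ is an affine function of Player $i$'s own frequencies. We call the coefficient of a frequency $x$ its \emph{gain}, and denote it by the corresponding capital letter $X$. A profile is an equilibrium if and only if, for every frequency,
\begin{equation}
X>0\implies x=1,\qquad X<0\implies x=0.\label{BR}
\end{equation}

The gains are found by summing over the six deals in which the player holds the given card. Player 3 never wins a showdown with J or Q. A bluff thus costs one unit in each deal and returns $P+1$ if both opponents fold, which they can do only in the two deals without A. Hence
\[
B_Q=(P+1)\{(1-d_K)+(1-c_K)\}-6,\quad
B_J=(P+1)\{(1-c_Q)(1-d_K)+(1-c_K)(1-d_Q)\}-6.
\]
Compared with folding, a call gains $P+1$ if it wins ($P+2$ for an overcall), and otherwise loses one unit. The table lists the deals in which each call can win or lose, giving the cards of Players 3, 1 and 2 in that order. Each deal is weighted by the probability of the opponents' actions.
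\begin{center}\small
\begin{tabular}{lllll}
\toprule
 & wins in & weight & loses in & weight\\
\midrule
$c_K$ & JKQ, QKJ & $b_J+b_Q$ & AKJ, AKQ, JKA, QKA & $1+1+b_J+b_Q$\\
$c_Q$ & JQK & $b_J(1-o_K)$ & AQJ, AQK, JQA, JQK & $1+1+b_J+b_Jo_K$\\
$d_K$ & JQK, QJK & $b_J(1-c_Q)+b_Q$ & AJK, AQK & $1+(1-c_Q)$\\
$d_Q$ & JKQ & $b_J(1-c_K)$ & AJQ, AKQ & $1+(1-c_K)$\\
$o_K$ & JQK & $b_Jc_Q$ & AQK, JAK, QAK & $c_Q+b_J+b_Q$\\
\bottomrule
\end{tabular}
\end{center}
Collecting terms,
\begin{align}
B_Q&=(P+1)(\sigma-c_K-d_K),\label{BQ}\\
B_J&=B_Q-(P+1)\{c_Q(1-d_K)+d_Q(1-c_K)\},\label{BJ}\\
C_K&=Pb-2,\label{CK}\\
C_Q&=C_K-Pb_Q-(P+2)o_Kb_J,\label{CQ}\\
D_K&=(P+1)\{b_J(1-c_Q)+b_Q\}+c_Q-2,\label{DK}\\
D_Q&=(P+1)b_J(1-c_K)+c_K-2,\label{DQ}\\
O_K&=(P+2)b_Jc_Q-c_Q-b.\label{OK}
\end{align}
Note that $B_J\le B_Q\le2P-4$ and $C_Q\le C_K$. Also, $b_J=0$ makes $C_Q$ and $D_Q$ negative, and $b=0$ makes $C_K$ and $D_K$ negative as well.

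If $P<2$, these remarks force $b=0$ and $c_Q=c_K=d_Q=d_K=0$. Then $O_K=0$, so (\ref{BR}) holds for every $o_K$. This is (\ref{s0}). From now on $P\ge2$, so that $0\le\sigma<2$, and we consider an arbitrary equilibrium.

\subsection{The bluffs}

We claim that
\[
0\le B_J\le B_Q\le0.
\]
If $B_Q>0$, then $P>2$ and $b_Q=1$, so $C_K\ge P-2>0$ and $D_K\ge P-1>0$. Then $c_K=d_K=1$ and $B_Q=-6$, a contradiction. If $B_J<0$, then $b_J=0$, so $c_Q=d_Q=0$ and $B_Q=B_J<0$. Then $b=0$, so $c_K=d_K=0$ and $B_J=2P-4\ge0$, again a contradiction.

Hence $B_J=B_Q=0$. By (\ref{BQ}) and (\ref{BJ}), this is equivalent to
\begin{equation}
c_K+d_K=\sigma,\qquad c_Q(1-d_K)=0,\qquad d_Q(1-c_K)=0.\label{key}
\end{equation}

\subsection{The kings}

If $c_Q=0$, then $D_K=(P+1)b-2$. If $c_Q>0$, then $d_K=1$ by (\ref{key}), and $b\ge2/P$ because $C_K\ge C_Q\ge0$. Either way, the kings obey the threshold rules
\[
d_K=\begin{cases}0&\text{if }b<\frac{2}{P+1},\\[2pt] 1&\text{if }b>\frac{2}{P+1},\end{cases}
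\qquad
c_K=\begin{cases}0&\text{if }b<\frac2P,\\[2pt] 1&\text{if }b>\frac2P.\end{cases}
\]
In particular, $c_K>0$ forces $d_K=1$. Since $c_K+d_K=\sigma$, it follows that
\[
d_K=\min(\sigma,1),\qquad c_K=\max(\tau,0)<1.
\]
The same rules now give $b\le\frac23$ for $P=2$, $b=\frac2{P+1}$ for $2<P<5$, $\frac13\le b\le\frac25$ for $P=5$, and $b=\frac2P$ for $P>5$. These are the values of $b$, $c_K$ and $d_K$ in the theorem.

\subsection{The queens and the overcall}\label{ap_queens}

Since $c_K<1$, (\ref{key}) gives $d_Q=0$, which requires $D_Q\le0$. For $P<5$ this is automatic, as $D_Q=(P+1)b_J-2$ and $b\le\frac{2}{P+1}$. For $P\ge5$ we have $(P+1)(1-c_K)=6$, and $D_Q\le0$ reads
\begin{equation}
b_J\le\frac{P+7}{6(P+1)}.\label{cap}
\end{equation}
The right hand side is $\frac13$ at $P=5$, and is at least $2/P$ exactly when $P\ge P^*$.

If $c_Q=0$, then $O_K=-b$, so $o_K=0$ unless $b=0$. The profile is then one of (\ref{s0})--(\ref{sA}).

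If $c_Q>0$, then $C_Q\ge0$. But $C_K\le0$ because $c_K<1$, so all three terms on the right of (\ref{CQ}) vanish. Thus $b_J=2/P$ and $b_Q=o_K=0$. The value $b=2/P$ requires $P\ge5$, and then (\ref{cap}) gives $P\ge P^*$. Moreover,
\begin{equation}
P\,O_K=(P+4)c_Q-2,\qquad P\,D_K=2-(P+2)c_Q,\label{last}
\end{equation}
and $o_K=0$ requires $O_K\le0$, that is, $c_Q\le\frac{2}{P+4}$. The profile is (\ref{sB}).

\subsection{The converse}

Take any listed profile with $P\ge2$. It satisfies (\ref{key}), so Player 3 is indifferent. For Player 1, $C_Q\le C_K\le0$, with $C_K=0$ if $c_K>0$ and $C_Q=0$ if $c_Q>0$. For Player 2, $D_Q\le0$ by the first paragraph of Section~\ref{ap_queens}. If $c_Q=0$, then $D_K=(P+1)b-2$ and $O_K=-b$ have the signs that (\ref{BR}) requires. In (\ref{sB}), the formulae (\ref{last}) give $O_K\le0<D_K$. So (\ref{BR}) holds for all seven frequencies. \qed

\section{Simplified Kuhn poker: Proof of Theorem~\ref{thm_skp}}\label{ap_skp}

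Here (\ref{BR}) is imposed only on $b_J$, $c_K$ and $d_Q$, and $B_J=(P+1)(1-c_K)(1-d_Q)-6$. The first step is that of \cite[Appendix B]{B1}. If $B_J>0$, then $b_J=1$, so $c_K=1$ and $B_J=-6$. If $B_J<0$, then $b_J=0$, so $c_K=d_Q=0$ and $B_J=P-5>0$. Both are contradictions, so Player 3's condition can be replaced by $B_J=0$, or
\begin{equation}
(1-c_K)(1-d_Q)=1-\tau.\label{hyp}
\end{equation}
This determines $d_Q<1$ from $c_K\in[0,\tau]$, with $d_Q=0$ exactly when $c_K=\tau$.

If $c_K=0$, then $d_Q=\tau$, so Player 2's condition is $D_Q=0$, or $b_J=\frac2{P+1}$. Then $C_K<0$, as required. This is Solution 1.

If $c_K>0$, Player 1's condition is $b_J=2/P$, and then $P\,D_Q=2-(P+2)c_K$. Player 2's condition is that $D_Q\le0$, with equality unless $d_Q=0$. This says precisely that \emph{$c_K$ is an endpoint of the interval $\frac{2}{P+2}\le c_K\le\tau$}. Since
\[
\tau-\frac{2}{P+2}=\frac{P^2-5P-12}{(P+1)(P+2)},
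\]
the interval is empty for $P<P^*$, is a point for $P=P^*$, and has two endpoints for $P>P^*$. By (\ref{hyp}), the upper endpoint is Solution 2 and the lower is Solution 3. \qed

\section{The expectations}\label{ap_E}

If Player 1 calls only with A, she collects $2b$ from bluffs and $o_Kb$ from overcalls, and loses $Pb$ by folding the best card in JKQ and QKJ. If Player 3 never bluffs, she collects just the calls made against her A. Adding the gains,
\begin{align*}
24E_1&=(2+o_K-P)b+c_QC_Q+c_KC_K,\\
24E_3&=2c_Q+2c_K+(2-c_K)d_Q+(2-c_Q)d_K+c_Qo_K+b_JB_J+b_QB_Q.
\end{align*}
At any equilibrium in Theorem~\ref{thm_full} or~\ref{thm_skp}, the four products of a frequency and its gain vanish, as do $o_Kb$ and $c_Qo_K$. For $P<2$ the remaining terms vanish too. For $P\ge2$ we have $c_Qd_K=c_Q$, and $B_J=0$ gives $c_K+d_K+d_Q(1-c_K)=\sigma$. Substituting these, and using $E_1+E_2+E_3=0$, gives (\ref{E}).

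\end{document}
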